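# Bagged Subsampling: Optimal Sample Complexity for Convex Optimization via Hessian Dissimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the Hessian of every sample loss is at most $\tau$ times the Hessian of the expected loss. For quadratic losses, about $\tau$ samples then capture the curvature of the problem, however ill-conditioned it is. We show that the same holds for all smooth convex losses, in any dimension, with no control on how the Hessian varies. Bagged empirical risk minimization on $m$ samples has excess risk $O(LR^2e^{-cm/\tau}+\sigma^2/(\mu m))$. Here $L$ and $\mu$ are the smoothness and strong convexity constants, $R$ bounds the solution, and $\sigma^2$ is the gradient variance at the solution. A matching lower bound determines the sample complexity up to absolute constants. Without bagging, the required sample size can grow polynomially with the condition number $\kappa$, even when $\tau\le2$. We also give efficient algorithms. One of them minimizes any smooth, strongly convex finite sum to relative accuracy $\epsilon$ using $\kappa^{o(1)}\log(1/\epsilon)$ full gradients and a subsample of size $\tau\kappa^{o(1)}\log(1/\epsilon)$.

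## 1 Introduction

Ill-conditioning makes stochastic optimization expensive in data as well as in time. Stochastic gradient descent (SGD) needs about $\kappa$ samples before it reaches its statistical rate, and in the worst case no method needs fewer [24]. Yet subsampled second-order methods often work well with batches far smaller than $\kappa$.

Frangella, Rathore, Zhao and Udell [8] proposed an explanation in their analysis of SketchySGD. They introduced the *$\rho$-dissimilarity* $\tau^\rho$, the factor by which a regularized sample Hessian can exceed the regularized mean Hessian. They proved that a batch of size $\tilde O(\tau^\rho)$ approximates the Hessian at a given point.

For a quadratic, the Hessian at one point describes the curvature everywhere. For other objectives, the analysis in [8] pays a *quadratic regularity ratio*, which compares Hessians at different points and can be polynomially large in $\kappa$. Accordingly, the unconditional improvement over SGD in [8] is stated for quadratics. This leaves open whether dissimilarity governs the amount of data needed for a general convex problem.

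We prove that it does. The obstacle is that a point computed from a batch can land exactly where that batch underestimates the curvature. This cannot be ruled out (Proposition 4.11). We show instead that such errors cancel when the outputs of many batches are averaged.

### 1.1 Bagged empirical risk minimization

We minimize $f(w)=\mathbb E_z f_z(w)$ over $w\in\mathbb R^p$, given independent samples $f_z$. A finite sum is the case where $z$ is uniform on $\{1,\dots,n\}$.

Let $\mathcal A$ map batches of size $b$ to points. Given $m=2b$ samples arranged in pairs $(z_k^+,z_k^-)$, the *bagged version* of $\mathcal A$ is

$$\bar w=2^{-b}\sum_{s\in\{+,-\}^b}\mathcal A(z_1^{s_1},\dots,z_b^{s_b}).\tag{1.1}$$

**Algorithm 1 (BaggedERM).** Let $\mathcal A(S)$ be the least-norm minimizer of the batch loss over the ball $\|w\|\le R$. Return (1.1).

**Contributions.**

1. We extend the subsampled Hessian bound of [8] to arbitrary smooth convex losses. For *every* map $\mathcal A$, bagging nearly removes overfitting, measured in Bregman divergence (Theorem 4.5).
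2. We determine the minimax sample complexity under bounded dissimilarity. It is
$$\Theta\Big(\tau\log\frac{LR^2}{\epsilon}+\min\Big\{\frac{\sigma^2}{\mu\epsilon},\frac{\sigma^2R^2}{\epsilon^2}\Big\}\Big),$$
and BaggedERM attains it (Theorem 4.6 and Corollary 4.7).
3. We give an efficient variant that loses only logarithmic factors, and only in the first term (Theorem 4.9).
4. We show that a subsample of size about $\tau$ is a global preconditioner for every smooth, strongly convex finite sum (Theorem 4.10).

### 1.2 Roadmap

Section 2 gives the efficient algorithms, and Section 3 discusses earlier work. Section 4 states the results and proves the main theorems. The remaining proofs are in Appendix A.

### 1.3 Notation

Batches are drawn with replacement, and $f_S$ is the average of $f_z$ over $z\in S$. We write $G^\rho=G+\frac\rho2\|\cdot\|^2$ and
$$D_G(w,v)=G(w)-G(v)-\langle\nabla G(v),w-v\rangle .$$
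For a random vector $X$, put $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. We denote a minimizer of $f$ by $w_\star$, and set $f_\star=f(w_\star)$ and $\sigma^2=\mathbb E\|\nabla f_z(w_\star)\|^2$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms.

## 2 Efficient implementation and parameter selection

Replacing (1.1) by an average of $M$ random terms adds at most $LR^2/(2M)$ to the expected risk. The following method needs far fewer batches.

**Averaging across scales.** The method averages only four proximal points at a time, and then doubles the regularization. The linear term $c$ is zero except in the finite-sum application.

**Algorithm 2 (BaggedProx).** The inputs are $x_0,c\in\mathbb R^p$, $\rho>0$, $\lambda_0\ge4\rho$, $\theta\in(0,1]$ and $N\ge1$. For $j=0,\dots,\ell-1$:

1. Draw four independent batches of size $b_j$.
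2. For each batch $S$, compute an approximation $\tilde w_S$ of
$$\hat w_S=\arg\min_w\Big\{a_jf_S(w)+\langle c,w\rangle+\frac{\lambda_j}2\|w-x_j\|^2\Big\}$$
with $\mathbb E[\|\tilde w_S-\hat w_S\|^2\mid x_j,S]\le\nu^2\|x_j-\hat w_S\|^2$.
3. Let $x_{j+1}$ be the average of the four points $\tilde w_S$.

Return $x_\ell$.

**Parameters.** With $L$, $L_{\max}$ and $\tau^\rho$ as in Section 4.1, set
$$\ell=\lceil\log_2(2+L_{\max}/\rho)\rceil,\quad \zeta=\frac\theta{2\ell},\quad\lambda_j=2^j\lambda_0,\quad a_j=(1+\zeta)^{\ell-j},\quad\nu=\frac{\zeta\rho}{3\lambda_\ell},$$
$$b_*=\Big\lceil10^4\,\tau^\rho\zeta^{-2}\ln\frac{2(L+\rho)}{\zeta\rho}\Big\rceil,\qquad b_j=b_*+\lceil N2^{-j/2}\rceil .$$
Note that $1\le a_j\le1+\theta\le2$.

**Cost.** Consider an average of $b$ convex, $L'$-smooth functions plus a $\lambda$-strongly convex isotropic quadratic. Katyusha [2] reduces its expected optimality gap by a factor $K\ge2$ in $O((b+\sqrt{bL'/\lambda})\log K)$ gradient evaluations. Step 2 requires $K=(2L_{\max}+\lambda_j)/(\lambda_j\nu^2)$, and $\log K=O(\ell)$ in all our applications. One call to BaggedProx therefore uses
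$$O(\ell b_*+N)\text{ samples},\qquad O\Big(\ell^2b_*+\ell N+\ell\sqrt{(b_*+N)L_{\max}/\lambda_0}\Big)\text{ gradient evaluations}.\tag{2.1}$$

**Using full gradients.** For finite sums, the next routine approximately solves $\nabla f(w)=g$, starting from $y$. Fix an integer $d\ge1$ and put $A=2(2\kappa)^{1/(2d)}$.

**Algorithm 3 ($\mathrm{Refine}_k(y,g)$, for $0\le k\le d$).** If $k=0$, return $y$. Otherwise:

1. Set $y_1=\mathrm{Refine}_{k-1}(y,g)$.
2. Compute $\nabla f(y_1)$, and set $g'=g+(\nabla f(y_1)-g)/A$.
3. Let $y_2$ be the output of BaggedProx on the losses $D_{f_z}(\cdot,y_1)$, with
$$x_0=y_1,\quad c=\nabla f(y_1)-g',\quad\theta=\frac1{24dA^3},\quad\lambda_0=\theta\mu,\quad\rho=\frac{\lambda_0^2}{48L},\quad N=1.$$
4. Return $y_3=\mathrm{Refine}_{k-1}(y_2,g')$.

## 3 Comparison to previous work

**Sample complexity.** For least squares, matrix concentration shows that empirical risk minimization (ERM) reaches its statistical rate after $O(\tau\log p)$ samples [11]. Extensions to other losses restrict the variation of the Hessian. They use self-concordance [16], quadratic regularity [8, 9], or a bounded ratio $\alpha$ between the extreme second derivatives of a scalar loss [5]. The instance-optimal method of Jiang and Pananjady [13] assumes a Lipschitz Hessian, and its sample requirement includes a term $\sqrt{L/\mu}$.

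Table 1 summarizes the bounds. The streaming methods use less memory than ours, because we query each sample several times.

| Method | Losses | Samples beyond the noise-dependent terms |
|---|---|---|
| SGD, worst case [24] | smooth, strongly convex | $\tilde O(\kappa)$ |
| ERM [11] | least squares | $O(\tau\log p)$ |
| Accelerated SGD [12] | least squares | $\tilde O(\sqrt{\kappa_x\tilde\kappa})$ |
| SADA [5] | generalized linear | $\tilde O(\sqrt{\alpha\kappa_x\tilde\kappa}+\alpha^2\tilde\kappa)$ |
| SketchySGD [8] | regularity ratio $\gamma$ | $\tilde O(\gamma(1+\rho/\mu)\tau^\rho)$ |
| **BaggedERM** | **smooth, convex** | $\Theta(\tau\log(LR^2/\epsilon))$ |

*Table 1. Here $\kappa_x$ is the condition number of the covariates, and $\tilde\kappa$ is a moment version of their dissimilarity. We always have $\tau\le\min\{\kappa,(1+\rho/\mu)\tau^\rho\}$.*

**Preconditioning with a subsample.** DANE [19] and SPAG [10] correct a subsampled objective with full gradients. Their guarantees for non-quadratic losses rely on the subsampled Hessian being accurate uniformly over a region. For general smooth losses, $m$ sampled components allow $\tilde O(1+\sqrt{\kappa/m})$ full gradients [14]. Theorem 4.10 needs no uniform approximation, and it applies when $m$ is far below $\kappa$. Its use of residual problems is in the spirit of iterative refinement for $\ell_p$ regression [1].

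**Bagging and proximal steps.** Bagging is due to Breiman [3], and its subsampled form is analyzed in [4]. It yields an optimal PAC learner [15] and stabilizes any bounded predictor [20]. Paired samples are a standard device in generalization theory; see [21]. ERM can fail in high-dimensional convex learning [7, 18], and Proposition 4.11 adapts Feldman's construction [7]. Minibatch proximal steps appear in [22], and geometrically increasing regularization appears in [6]. To our knowledge, the argument of Sections 4.2 and 4.3 is new.

## 4 Theory

### 4.1 Assumptions

**Assumption 4.1 (Convexity and dissimilarity).** Each $f_z$ is convex and $C^2$, and $f$ is finite, $C^2$ and $L$-smooth. For the value $\rho\ge0$ under consideration, there is a smallest number $\tau^\rho\in[1,\infty)$ such that
$$\nabla^2f_z(w)+\rho I\preceq\tau^\rho\big(\nabla^2f(w)+\rho I\big)\qquad\text{for all }z,w.$$
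We write $\tau=\tau^0$.

**Assumption 4.2 (Strong convexity).** The function $f$ is $\mu$-strongly convex for some $\mu>0$.

Assumption 4.1 holds throughout, and Assumption 4.2 is used only where stated. For Algorithms 2 and 3 we also assume that each $f_z$ is $L_{\max}$-smooth, where $L_{\max}\ge L$. We put $\kappa=L_{\max}/\mu$.

The constant $\tau^\rho$ is the supremum over $w$ of the dissimilarity in [8]; see also [9]. The definition gives $\tau^\rho\le\tau$, and under Assumption 4.2 it gives $\tau\le\min\{\kappa,(1+\rho/\mu)\tau^\rho\}$.

Bounded dissimilarity does not limit how the Hessian varies. For example, let $f_z$ be the risk of a client whose data have density at most $C$ relative to the pooled population. Then $\tau\le C$ for every convex loss.

### 4.2 Regularity from radial averaging

A nonnegative quadratic satisfies $(\partial_eG)^2\le2G\,\partial_e^2G$ in every direction $e$. A general convex function does not, since it can have slope where it has no curvature. However, it must have acquired that slope on the way from its minimizer. Averaging along that segment restores the inequality.

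Let $G$ be convex and $C^2$, with $G(0)=0$ and $\nabla G(0)=0$. For $r\ge0$ and $t>0$, define
$$P(w,r)=(1+r)\,G\Big(\frac w{1+r}\Big),$$
$$U_tG(w)=\int_0^\infty P(w,r)\frac{t\,dr}{(r+t)^2},\qquad V_tG(w)=\int_0^\infty P(w,r)\frac{dr}{r+t}.$$
Both operators are linear and preserve convexity. Convexity gives $0\le P(w,r)\le G(w)$, so $0\le U_tG\le G$. Comparing the kernels gives
$$V_{t/(1+h)}G\le V_tG+h\,U_tG\qquad(h>0).\tag{4.1}$$

**Lemma 4.3 (Slope is controlled by curvature).** For all $w$, $e$ and $t$,
$$(\partial_eU_tG(w))^2\le2\,U_tG(w)\;\partial_e^2V_tG(w).$$

**Lemma 4.4 (Finite differences).** Let $J=\frac12V_tG(x+e)+\frac12V_tG(x-e)-V_tG(x)$. Then
$$-4\sqrt J\le\sqrt{U_tG(x\pm e)}-\sqrt{U_tG(x)}\le2\sqrt J .$$

Both lemmas are proved in Appendix A.1.

### 4.3 Quality of a subsampled objective

**Theorem 4.5 (Bagging inequality).** Let $\rho\ge0$, $\zeta\in(0,1]$, $\delta\in(0,\frac12]$, and
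$$b\ge10^4\,\tau^\rho\zeta^{-2}\ln(1/\delta).$$
Let $w=\mathcal A(S)$ be any square-integrable function of a batch $S$ of size $b$, and let $\bar w$ be its bagged version. Then for every fixed $v$,
$$\mathbb E\,D_{f^\rho}(\bar w,v)\le(1+\zeta)\,\mathbb E\,D_{f_S^\rho}(w,v)+\delta(L+\rho)\,\mathbb E\|w-v\|^2.\tag{4.2}$$
The smoothness and dissimilarity bounds are needed only on a convex set containing $v$ and the range of $\mathcal A$.

The left side is a population quantity. The first term on the right is measured on the same batch that produced $w$. The batch size has the form required in [8] for a single Hessian, without the logarithm of the effective dimension.

For $\rho>0$, take $\delta=\zeta\rho/(2(L+\rho))$ and apply Jensen's inequality to the left side. This gives the form used for BaggedProx:
$$D_f(\mathbb Ew,v)\le(1+\zeta)\,\mathbb E\,D_{f_S}(w,v)+\frac\rho2\operatorname{Var}w+\zeta\rho\,\mathbb E\|w-v\|^2.\tag{4.3}$$

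### 4.4 Risk of BaggedERM

In this subsection $\|w_\star\|\le R$, and all curvature bounds are required only on the ball $\|w\|\le R$. Let $\bar\xi$ be the average of $\nabla f_z(w_\star)$ over $m$ samples, and define
$$\mathcal N_m=\mathbb E\sup_{\|w\|\le R}\big\{8\langle\bar\xi,w_\star-w\rangle-(f(w)-f_\star)\big\}.$$
This quantity depends only on the population objective and the noise at the optimum.

**Theorem 4.6 (Risk bound).** For every even $m$ and every $\rho\ge0$, the output of BaggedERM satisfies
$$\mathbb Ef(\bar w)-f_\star\le8LR^2\exp\Big(-\frac m{2\cdot10^4\,\tau^\rho}\Big)+12\rho R^2+\mathcal N_m .$$
Moreover, $\mathcal N_m\le8\sigma R/\sqrt m$. If $\nabla^2f\succeq M\succ0$ on the ball, then $\mathcal N_m\le32\operatorname{tr}(M^{-1}\Sigma)/m$, where $\Sigma$ is the covariance of $\nabla f_z(w_\star)$.

**Corollary 4.7 (Minimax risk).** Fix bounds $\tau\ge2$, $0\le\mu\le L$, $\sigma$ and $R$, and any dimension $p$. Let $\mathcal R_m$ be the minimax expected excess risk over problems obeying these bounds, for estimators that observe $m$ sampled functions in full. Put
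$$\Phi_m=\min\Big\{\frac{\sigma^2}{\mu m},\ \frac{\sigma R}{\sqrt m},\ LR^2\Big\},$$
omitting the first entry if $\mu=0$. For even $m$,
$$\frac14LR^2e^{-2m/\tau}+\frac{\Phi_m}{32}\ \le\ \mathcal R_m\ \le\ 8LR^2e^{-m/(2\cdot10^4\tau)}+32\,\Phi_m .$$

The corollary is proved in Appendix A.2.

**Discussion.** Solving for $m$ gives the sample complexity announced in Section 1.1, for all $\epsilon\le LR^2/100$. BaggedERM attains it knowing only $R$. Under interpolation ($\sigma=0$), the risk decays exponentially even without strong convexity.

The noise term also adapts to the instance. Suppose $\mu>0$, and put $H_\star=\nabla^2f(w_\star)$. The supremum defining $\mathcal N_m$ is at most $32\|\bar\xi\|^2/\mu$, and it is at most $(32+o(1))\,\bar\xi^\top H_\star^{-1}\bar\xi$ as $\bar\xi\to0$. Since $m\|\bar\xi\|^2$ is uniformly integrable,
$$\limsup_{m\to\infty} m\,\mathcal N_m\le32\operatorname{tr}(H_\star^{-1}\Sigma).$$
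This is the classical asymptotic rate up to a constant.

### 4.5 Convergence of BaggedProx and Refine

**Proposition 4.8 (One call to BaggedProx).** Let $u$ minimize $\phi=f+\langle c,\cdot\rangle$, and put
$$B=2\Big(\|x_0-w_\star\|+\frac{2\|c\|}{\lambda_0}+\frac{5\sigma}{\lambda_0\sqrt N}\Big).$$
Then
$$\mathbb E\phi(x_\ell)-\phi(u)\le2\theta\,(f(u)-f_\star)+\lambda_0\|x_0-u\|^2+\frac{14\sigma^2}{\lambda_0N}+3\theta\rho B^2 .$$

**Theorem 4.9 (Convergence without full gradients).** With $c=0$, $\theta=1$ and $\lambda_0=4\rho$, BaggedProx uses $O(\tau^\rho\ell^4+N)$ samples and satisfies
$$\mathbb Ef(x_\ell)-f_\star\le28\rho\|x_0-w_\star\|^2+\frac{41\sigma^2}{\rho N}.$$
Suppose also that Assumption 4.2 holds, $f(x_0)-f_\star\le\Delta$ and $\epsilon\le\Delta/2$. Then restarting reaches expected error $\epsilon$ with
$$m=O\Big(\tau\log^4(2\kappa)\log\frac\Delta\epsilon+\frac{\sigma^2}{\mu\epsilon}\Big)$$
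samples and $\tilde O(m+\sqrt{m\kappa})$ gradient evaluations.

Both results are proved in Appendix A.3.

**Theorem 4.10 (A subsample as a global preconditioner).** Let Assumption 4.2 hold, and let $1\le d\le\log_2(2\kappa)$. Then $y^+=\mathrm{Refine}_d(y,0)$ satisfies
$$\mathbb Ef(y^+)-f_\star\le\tfrac12\big(f(y)-f_\star\big).$$
The call computes $2^d-1$ full gradients. Apart from these, it accesses $O(2^d\kappa^{3/d}\tau\log^6(2\kappa))$ sampled components, on which it makes $O(2^d\kappa^{3/d}\sqrt{\tau\kappa}\log^7(2\kappa))$ gradient evaluations.

**Discussion.** Up to logarithms, Theorem 4.9 costs no more than running an accelerated ERM solver on the same number of samples.

In Theorem 4.10, a fixed $d$ gives relative accuracy $\epsilon$ after $O(2^d\log(1/\epsilon))$ full gradients, whatever the condition number. Taking $d=\lceil\sqrt{\log_2\kappa}\rceil$ for $\kappa\ge2$ gives the bounds in the abstract. The total number of component gradients is then
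$$(n+\sqrt{\tau\kappa})\,\kappa^{o(1)}\log(1/\epsilon).$$
Without a dissimilarity bound, order $n+\sqrt{n\kappa}$ is unavoidable [23].

The subsample cannot be much smaller than $\tau$ for methods that start at zero and move along the gradients they have seen. Let $\tau\le\kappa/4$ be an integer, and let $h$ be Nesterov's worst-case quadratic with condition number $\kappa/\tau$ [17, Section 2.1.4]. Take $f_i(w_1,\dots,w_\tau)=\tau h(w_i)$ for $i=1,\dots,\tau$. A subsample of size $\tau/2$ misses at least half of the blocks. Each full gradient uncovers one coordinate of a missed block, so $\Omega(\sqrt{\kappa/\tau})$ full gradients are needed to halve the distance to the solution.

### 4.6 When does bagging improve over ERM?

Bagging is needed even when every loss is strongly convex.

**Proposition 4.11 (ERM alone is suboptimal).** Let $m\ge2$, $\sigma>0$, $L\ge2\mu>0$ and $R=\sigma/(\mu\sqrt m)$. There is a problem in dimension $m^2$ with $\tau\le2$, whose losses are $\mu$-strongly convex and $L$-smooth on the ball of radius $R$, such that ERM on $m$ samples has expected excess risk at least
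$$\frac{L/\mu}{768\,m^2}\cdot\frac{\sigma^2}{\mu m}.$$

The proof is in Appendix A.4. Thus ERM needs $\Omega(\sqrt{L/\mu})$ samples before it can guarantee the rate $\sigma^2/(\mu m)$. On the same problems, Theorem 4.6 gives that rate after $O(\log(L/\mu))$ samples.

### 4.7 Proofs of Theorems 4.5, 4.6 and 4.10

**Proof of Theorem 4.5.** Translate so that $v=0$. Put $G_z=D_{f_z^\rho}(\cdot,0)$, $F=\mathbb EG_z$ and $\beta=L+\rho$. In this proof only, write $\tau$ for $\tau^\rho$. Then $F$ is $\beta$-smooth and $\tau F-G_z$ is convex. Define
$$q_k=\mathbb E\,G_{z_k}\big(\mathcal A(z_1,\dots,z_b)\big),\qquad q=\frac1b\sum_{k=1}^bq_k=\mathbb E\,D_{f_S^\rho}(w,0).$$
Set $\eta=\zeta/4$ and $h=\eta/(200\tau)$.

*Step 1: a martingale from $\bar w$ to $w$.* Draw independent uniform signs $s_1,\dots,s_b$, and realize the batch as $S=(z_k^{s_k})_{k\le b}$. Let $X_k$ be the conditional mean of $w$ given all $2b$ samples and $s_1,\dots,s_k$. Then $X_0=\bar w$ and $X_b=w$.

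Given the samples and $s_1,\dots,s_{k-1}$, the point $X_k$ takes two equally likely values $X_k^\pm$, according to $s_k$. Their midpoint is $X_{k-1}$.

Write $G=G_{z_k^+}$. The point $X_k^-$ does not depend on $z_k^+$, so
$$\mathbb E\,U_tG(X_k^-)=\mathbb E\,U_tF(X_k^-).$$
The point $X_k^+$ is an average of outputs on batches whose $k$th entry is $z_k^+$. By convexity,
$$\mathbb E\,U_tG(X_k^+)\le\mathbb E\,G(X_k^+)\le q_k.$$

*Step 2: overfitting forces a Jensen gap.* Fix $t$. Let $J_F$ and $J_G$ be the quantities in Lemma 4.4 for $F$ and $G$ at the points $X_k^\pm$. Since $V_t(\tau F-G)$ is convex, $J_G\le\tau J_F$. Moreover,
$$j_k:=\mathbb EJ_F=\mathbb E\,V_tF(X_k)-\mathbb E\,V_tF(X_{k-1}).$$
Lemma 4.4 gives
$$\sqrt{U_tF(X_{k-1})}\le\sqrt{U_tF(X_k^-)}+4\sqrt{J_F},\qquad\sqrt{U_tG(X_k^-)}\le\sqrt{U_tG(X_k^+)}+6\sqrt{J_G}.$$
Take $L^2$ norms, and join the two inequalities using Step 1. Since $\tau\ge1$,
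$$\mathbb E\,U_tF(X_{k-1})\le\big(\sqrt{q_k}+10\sqrt{\tau j_k}\big)^2\le(1+\eta)q_k+j_k/h .$$
Together with (4.1), this yields
$$\mathbb E\,V_{t/(1+h)}F(X_{k-1})\le\mathbb E\,V_tF(X_k)+h(1+\eta)q_k .$$

*Step 3: telescoping.* Apply the last inequality with $t=t_k:=\delta^{-2}(1+h)^{k-b}$, and sum over $k$:
$$\mathbb E\,V_{t_0}F(\bar w)\le\mathbb E\,V_{t_b}F(w)+hb(1+\eta)q.\tag{4.4}$$

*Step 4: the endpoints.* Let $P$ be the function of Section 4.2 for $F$. Smoothness gives $P(x,r)\le\beta\|x\|^2/(2(1+r))$. Also $(1+r)(r+t)\ge(r+\sqrt t)^2$. Hence
$$V_{t_b}F(x)\le\frac{\beta\|x\|^2}{2\sqrt{t_b}}=\frac{\delta\beta}2\|x\|^2.$$

Next, $P(x,\cdot)$ is convex, with derivative $-D_F(0,x)\ge-\beta\|x\|^2/2$ at $r=0$. Thus $P(x,r)\ge F(x)-r\beta\|x\|^2/2$. Integrating only over $0\le r\le\delta$ gives
$$V_{t_0}F(x)\ge F(x)\ln(\delta/t_0)-\frac{\delta\beta}2\|x\|^2 .$$

Insert both bounds in (4.4), and use $\mathbb E\|\bar w\|^2\le\mathbb E\|w\|^2$:
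$$\big[b\ln(1+h)-3\ln(1/\delta)\big]\,\mathbb EF(\bar w)\le hb(1+\eta)q+\delta\beta\,\mathbb E\|w\|^2 .$$
The hypothesis on $b$ gives $3\ln(1/\delta)\le\eta hb$, and $\ln(1+h)\ge h(1-\eta/400)$. The bracket is therefore at least $hb(1-1.01\eta)\ge1$. Finally, $(1+\eta)/(1-1.01\eta)\le1+4\eta$ for $\eta\le1/4$. This proves (4.2).

Every point used lies in the convex hull of $v$ and the range of $\mathcal A$, which proves the last assertion. ∎

**Proof of Theorem 4.6.** Put $F=f-f_\star$ and $\delta=\exp(-m/(2\cdot10^4\tau^\rho))$. On the ball, $F\le2LR^2$. Since $\mathcal N_m\ge0$, the first claim is immediate if $\delta>1/2$. Assume $\delta\le1/2$.

Let $S$ be a random half-sample as in the preceding proof, and let $S'$ be its complement. Write $w=\mathcal A(S)$ and $\xi_S=\nabla f_S(w_\star)$. Since $f_S(w)\le f_S(w_\star)$,
$$D_{f_S}(w,w_\star)\le\langle\xi_S,w_\star-w\rangle.$$
The vector $\xi_{S'}$ has mean zero and is independent of $w$, and $\xi_S+\xi_{S'}=2\bar\xi$. Therefore
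$$\mathbb E\langle\xi_S,w_\star-w\rangle=2\,\mathbb E\langle\bar\xi,w_\star-w\rangle=2\,\mathbb E\langle\bar\xi,w_\star-\bar w\rangle,$$
where the last step averages over the signs.

Apply Theorem 4.5 with $v=w_\star$ and $\zeta=1$, using $\|w-w_\star\|\le2R$:
$$\mathbb EF(\bar w)\le4\,\mathbb E\langle\bar\xi,w_\star-\bar w\rangle+4\delta LR^2+6\rho R^2 .$$
Doubling this inequality and subtracting $\mathbb EF(\bar w)$ proves the first claim.

Dropping $F$ from the definition of $\mathcal N_m$ gives $\mathcal N_m\le8R\,\mathbb E\|\bar\xi\|\le8\sigma R/\sqrt m$. If $\nabla^2f\succeq M$, the supremum is at most $32\,\bar\xi^\top M^{-1}\bar\xi$, which gives the last claim. ∎

**Proof of Theorem 4.10.** Write $u(g)$ for the solution of $\nabla f(u)=g$.

*Step 1: the call to BaggedProx.* Let $u'=u(g')$ and $\Gamma=D_f(u',y_1)$. The losses $D_{f_z}(\cdot,y_1)$ have the same Hessians as the $f_z$, and all are minimized at $y_1$. So Proposition 4.8 applies to them with minimizer $y_1$ and zero noise. In that application, $\phi(w)-\phi(u')=D_f(w,u')$.

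We have $\|y_1-u'\|^2\le2\Gamma/\mu$ and $\|c\|^2\le2L\Gamma$. Each of the three nonzero terms in the proposition is thus at most $2\theta\Gamma$. Hence
$$\mathbb E[D_f(y_2,u')\mid y_1]\le6\theta\Gamma=\frac{\Gamma}{4dA^3}.\tag{4.5}$$

*Step 2: the intermediate target.* Inequality (4.5) reverses the arguments of the divergence, so it cannot be iterated directly. The choice of $g'$ repairs this. Put $u=u(g)$ and $\Delta_1=D_f(y_1,u)$, and consider
$$\psi(w)=D_f(w,u)+\frac{D_f(w,y_1)}{A-1}.$$
Its gradient is $\frac A{A-1}(\nabla f(w)-g')$. Therefore $\psi(w)=\psi(u')+\frac A{A-1}D_f(w,u')$ and $\psi(u')\le\psi(y_1)=\Delta_1$. It follows that
$$\Gamma\le(A-1)\Delta_1,\qquad D_f(w,u)\le\Delta_1+\frac A{A-1}D_f(w,u')\quad\text{for all }w.\tag{4.6}$$

*Step 3: induction.* We claim that for all $y$, $g$ and $k\le d$, the output $y'$ of $\mathrm{Refine}_k(y,g)$ satisfies
$$\mathbb ED_f(y',u)\le\Big(1+\frac1{2d}\Big)^k\Delta,\qquad\|\nabla f(y')-g\|_{L^2}\le\Big(\frac2A\Big)^k\sqrt{2L\Delta},\tag{4.7}$$
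where $\Delta=D_f(y,u)$. Note that $(1+\frac1{2d})^k\le2$. The case $k=0$ follows from smoothness.

Assume the claim for $k-1$. By (4.5), (4.6) and the claim for the second recursive call,
$$\mathbb ED_f(y_3,u')\le2\,\mathbb ED_f(y_2,u')\le\frac{A-1}{2dA^3}\,\mathbb E\Delta_1 .$$
Then (4.6) gives $\mathbb ED_f(y_3,u)\le(1+\frac1{2d})\,\mathbb E\Delta_1$. The claim for the first recursive call now proves the first bound in (4.7).

Since $\mathbb E\Delta_1\le2\Delta$, we also have $\mathbb ED_f(y_2,u')\le\Delta/A^2$. Consequently,
$$\|\nabla f(y_3)-g\|_{L^2}\le\|\nabla f(y_3)-g'\|_{L^2}+\frac1A\|\nabla f(y_1)-g\|_{L^2}\le\frac2A\Big(\frac2A\Big)^{k-1}\sqrt{2L\Delta}.$$
This completes the induction.

*Step 4: conclusion.* Take $g=0$ and $k=d$. Strong convexity and (4.7) give
$$\mathbb Ef(y^+)-f_\star\le\frac{\mathbb E\|\nabla f(y^+)\|^2}{2\mu}\le\kappa\Big(\frac2A\Big)^{2d}\Delta=\frac\Delta2 .$$
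The recursion makes $2^d-1$ calls to BaggedProx, each preceded by one full gradient. In each call,
$$\theta^{-2}=O(d^2\kappa^{3/d}),\qquad \ell=O(\log(2\kappa)),\qquad b_*=O(\tau\ell^3\theta^{-2}).$$
The stated costs follow from (2.1) and $\tau\le\kappa$. ∎

## 5 Conclusion

Hessian dissimilarity was introduced to size the batch for a single Hessian estimate. Together with the noise at the optimum, it also determines the sample complexity of smooth convex optimization. Quadratic regularity and bounds on the dimension are unnecessary, provided the outputs of different batches are averaged.

Our results are theoretical, and the constants are far from practical. They also require the dissimilarity bound on a whole region, not only along a trajectory. We do not know whether the factor $\kappa^{o(1)}$ obtained from Theorem 4.10 can be replaced by a power of $\log\kappa$.

## Appendix A. Remaining proofs

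### A.1 Proofs of Lemmas 4.3 and 4.4

**Proof of Lemma 4.3.** Put $y=w/(1+r)$ and $H=\nabla^2G(y)$. With subscripts denoting derivatives,
$$P_{ee}=\frac{e^\top He}{1+r},\qquad P_{er}=-\frac{e^\top Hy}{1+r},\qquad P_{rr}=\frac{y^\top Hy}{1+r}.$$
Hence $P_{er}^2\le P_{ee}P_{rr}$.

As $r\to\infty$, the functions $P$, $P_e$ and $P_{ee}$ are $O(1/r)$, and $P_r=O(1/r^2)$, locally uniformly in $w$. This justifies differentiating under the integrals and removes the boundary terms at infinity below.

Since $t/(r+t)^2$ is the derivative of $r/(r+t)$, integration by parts and Cauchy–Schwarz give
$$(\partial_eU_tG)^2=\Big(\int_0^\infty P_{er}\frac{r\,dr}{r+t}\Big)^2\le\int_0^\infty P_{ee}\frac{dr}{r+t}\cdot\int_0^\infty P_{rr}\frac{r^2\,dr}{r+t}.$$
The first factor is $\partial_e^2V_tG$. The function $r^2/(r+t)$ and its derivative vanish at zero. Two integrations by parts therefore turn the second factor into
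$$\int_0^\infty P\,\frac{2t^2\,dr}{(r+t)^3}\le2\,U_tG.\qquad∎$$

**Proof of Lemma 4.4.** By symmetry it suffices to treat $x+e$. Put $g(s)=U_tG(x+se)$ and $v(s)=V_tG(x+se)$. Comparing kernels gives $0\le g''\le v''$. Also
$$J=\frac12\int_{-1}^1(1-|s|)\,v''(s)\,ds,$$
so $\int_0^{1/2}v''\le4J$.

By Lemma 4.3, $|(\sqrt{g+\varepsilon})'|\le\sqrt{v''/2}$ for every $\varepsilon>0$. Put $a=\sqrt{g(0)}$. Integrate over $[0,\frac12]$, apply Cauchy–Schwarz, and let $\varepsilon\to0$. This gives $|\sqrt{g(1/2)}-a|\le\sqrt J$, and hence
$$a^2-2a\sqrt J\le g(\tfrac12)\le(a+\sqrt J)^2 .$$
Moreover,
$$0\le g(1)-2g(\tfrac12)+g(0)=\int_0^1\min\{s,1-s\}\,g''(s)\,ds\le2J.$$
Combining the two displays gives
$$a^2-4a\sqrt J\le g(1)\le(a+2\sqrt J)^2.$$
The upper bound follows. The lower bound is trivial if $a\le4\sqrt J$. Otherwise it follows from $a^2-4a\sqrt J\ge(a-4\sqrt J)^2$. ∎

### A.2 Proof of Corollary 4.7

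The upper bound follows from Theorem 4.6 with $\rho=0$, together with $f-f_\star\le2LR^2$ on the ball.

For the lower bound we use two one-dimensional families. Further coordinates can be given the fixed loss $\frac L2\|\cdot\|^2$.

First, let $w_\star=\pm R$ with equal probability. Let the sampled loss be $\frac{\tau L}2(w-w_\star)^2$ with probability $1/\tau$, and zero otherwise. Then $f=\frac L2(w-w_\star)^2$, and all the bounds hold. With probability $(1-1/\tau)^m\ge e^{-2m/\tau}$, every sample is zero. On that event, any output has mean excess risk at least $LR^2/2$. Hence $\mathcal R_m\ge\frac12LR^2e^{-2m/\tau}$.

Second, suppose $\sigma>0$, and let $a$ be the point of $[\mu,L]$ nearest to $\sigma/(R\sqrt m)$. Take
$$f_z(w)=\frac a2(w-z)^2,\qquad z\sim N\Big(w_\star,\frac{\sigma^2}{a^2}\Big),\qquad w_\star=\pm s,\qquad s=\min\Big\{R,\frac\sigma{2a\sqrt m}\Big\}.$$
The two laws of the sample have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(w-s)^2+(w+s)^2\ge2s^2$, the mean excess risk is at least
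$$\frac{as^2}4=\frac14\min\Big\{aR^2,\frac{\sigma^2}{4am}\Big\}\ge\frac{\Phi_m}{16}.$$
Averaging the two lower bounds completes the proof. ∎

### A.3 Proofs of Proposition 4.8 and Theorem 4.9

**Proof of Proposition 4.8.** Put $F=f-f_\star$, $G_S=D_{f_S}(\cdot,w_\star)$ and $\xi_S=\nabla f_S(w_\star)$. Define the envelopes
$$M_j(x)=\min_y\Big\{a_jF(y)+\langle c,y\rangle+\frac{\lambda_j}2\|y-x\|^2\Big\}.$$
At step $j$, write $\hat w=\hat w_S$, and let $\mathbb E_j$ denote expectation given $x_j$.

*Distances.* The proximal map that sends $x_j$ to $\hat w$ sends $w_\star+(a_j\xi_S+c)/\lambda_j$ to $w_\star$. It is nonexpansive, so
$$\|\hat w-w_\star\|_{L^2}\le d_j:=\|x_j-w_\star\|_{L^2}+\frac{2\sigma/\sqrt{b_j}+\|c\|}{\lambda_j}.$$
The solver error has $L^2$ norm at most $2\nu d_j$. Hence $\|x_{j+1}-w_\star\|_{L^2}\le(1+2\nu)d_j$. Since $(1+2\nu)^\ell\le2$ and $\sum_j2^{-3j/4}<\frac52$, we obtain $d_j\le B$ for all $j$.

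*The batch objective.* Let $y$ attain $M_j(x_j)$. The batch objective is $\lambda_j$-strongly convex, so its value at $y$ exceeds its minimum by at least $\frac{\lambda_j}2\|y-\hat w\|^2$. Also,
$$a_j\langle\xi_S,y-\hat w\rangle-\frac{\lambda_j}2\|y-\hat w\|^2\le\frac{2\|\xi_S\|^2}{\lambda_j}.$$
Since $y$ is independent of $S$, these two facts give
$$\mathbb E_j\Big[a_jG_S(\hat w)+\langle c,\hat w\rangle+\frac{\lambda_j}2\|\hat w-x_j\|^2\Big]\le M_j(x_j)+\frac{2\sigma^2}{\lambda_jb_j}.\tag{A.1}$$

*The next envelope.* Let $\bar x=\mathbb E_j\hat w$ and $W=\mathbb E\|\hat w-\bar x\|^2$. Then $W\le B^2$ and $W\le\mathbb E\|\hat w-x_j\|^2$. Apply (4.3) conditionally on $x_j$, with $v=w_\star$, and multiply by $a_{j+1}\le2$:
$$a_{j+1}\mathbb EF(\bar x)\le a_j\mathbb EG_S(\hat w)+\rho W+2\zeta\rho B^2 .$$
The four exact proximal points are conditionally independent, so
$$\lambda_j\mathbb E\|x_{j+1}-\bar x\|^2\le\lambda_j\big(\tfrac12\sqrt W+2\nu B\big)^2\le\frac{\lambda_j}4W+\zeta\rho B^2 .$$
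Use $\bar x$ as a competitor in $M_{j+1}(x_{j+1})$, recalling that $\lambda_{j+1}/2=\lambda_j$. Since $\rho+\lambda_j/4\le\lambda_j/2$, the last two displays and (A.1) give
$$\mathbb EM_{j+1}(x_{j+1})\le\mathbb EM_j(x_j)+\frac{2\sigma^2}{\lambda_jb_j}+3\zeta\rho B^2 .$$
Summing over $j$ yields
$$\mathbb EM_\ell(x_\ell)\le M_0(x_0)+\frac{7\sigma^2}{\lambda_0N}+\frac32\theta\rho B^2.$$

*The endpoints.* Shift $\phi$ by a constant so that $\phi=F+\langle c,\cdot\rangle$. Choosing $y=u$ gives
$$M_0(x_0)\le\phi(u)+\theta F(u)+\frac{\lambda_0}2\|x_0-u\|^2.$$
Smoothness gives $\phi(x)-\phi(u)\le2(\phi(y)-\phi(u))+L\|x-y\|^2$ for all $x$ and $y$. Because $a_\ell=1$ and $\lambda_\ell\ge L$, it follows that
$$\phi(x_\ell)-\phi(u)\le2\big(M_\ell(x_\ell)-\phi(u)\big).$$
The last three displays prove the proposition. ∎

**Proof of Theorem 4.9.** Apply Proposition 4.8 with $u=w_\star$. The first bound follows from
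$$B^2\le8\|x_0-w_\star\|^2+\frac{25\sigma^2}{2\rho^2N}.$$
The sample count follows from (2.1) and $b_*=O(\tau^\rho\ell^3)$.

Under Assumption 4.2, take $\rho=\mu/112$. One call then satisfies
$$\mathbb Ef(x_\ell)-f_\star\le\tfrac12\big(f(x_0)-f_\star\big)+\frac{5000\,\sigma^2}{\mu N}.$$
Put $\epsilon_s=(3/4)^s\Delta$, and run call $s=0,1,\dots$ with $N_s=1+20000\,\sigma^2/(\mu\epsilon_s)$. By induction, the expected error after $s$ calls is at most $\epsilon_s$. Stop after $\lceil\log_{4/3}(\Delta/\epsilon)\rceil$ calls. The numbers $N_s-1$ form a geometric sequence with sum $O(\sigma^2/(\mu\epsilon))$, so (2.1) gives both costs. ∎

### A.4 Proof of Proposition 4.11

Let $p=m^2$, and let $z$ be uniform on $\{\pm e_1,\dots,\pm e_p\}$. For each set $I$ of $m$ such vectors with distinct coordinates, put
$$u_I=\frac1{\sqrt m}\sum_{z\in I}z,\qquad h_I(w)=\frac{Lm}{3R}\Big(\langle u_I,w\rangle-R+\frac R{4m}\Big)_+^3 .$$
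For $I\ne I'$ we have $\langle u_I,u_{I'}\rangle\le1-1/m$, so $\|u_I+u_{I'}\|\le2-1/(2m)$. Thus at most one $h_I$ is nonzero at any point of the ball $\|w\|\le R$. Its Hessian there has norm at most $L/2$. Define
$$f_z(w)=\frac\mu2\|w\|^2-\sigma\langle z,w\rangle+\sum_{I\not\ni z}h_I(w).$$
These losses are $C^2$, $\mu$-strongly convex, and $L$-smooth on the ball. Their mean is
$$f=\frac\mu2\|w\|^2+\Big(1-\frac1{2m}\Big)\sum_Ih_I.$$
Hence $\tau\le2$, $w_\star=0$, and the gradient variance at $w_\star$ is $\sigma^2$.

With probability at least $1/2$, the $m$ samples have distinct coordinates and so form one of the sets $I$. The function $h_I$ is then absent from the empirical loss. The point $Ru_I$ minimizes the quadratic part of that loss, and every other $h_{I'}$ vanishes there. It is therefore the unique empirical minimizer. Its excess risk is at least
$$\frac12h_I(Ru_I)=\frac{LR^2}{384\,m^2}.$$
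Multiplying by the probability $1/2$ and substituting the value of $R$ proves the claim. ∎
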